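# Limits of Approximating Monetary Risk Measures in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Agrawal, Doko, Burwell, and Petrik compute VaR, CVaR, and TVaR of a random variable with $n$ atoms in expected linear time, and they ask for a fast algorithm for the Entropic Value-at-Risk (EVaR). We determine the cost of approximating EVaR within $\varepsilon$ by always-correct randomized algorithms that use comparisons and algebraic operations. When linear operations are free and $n$ is large enough, the cost is $\Theta(n\log(1/\varepsilon))$ for general distributions and $\Theta(n\log\log(1/\varepsilon))$ for uniform ones. At accuracy $1/n$, EVaR therefore costs as much as sorting. We also show that a nondegenerate $\varphi$-divergence risk measure can be approximated at a cost per atom independent of $\varepsilon$ if and only if $\varphi$ is semialgebraic. All the lower bounds follow from a version of the Baur–Strassen degree bound that tolerates branching and an error that does not shrink with $n$.

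## 1 Introduction

Risk-averse planning and learning algorithms evaluate a risk measure in their innermost loop. Agrawal et al. (2026) remove the sorting step from this evaluation for VaR and for a class of $\varphi$-divergence risk measures that includes CVaR and TVaR. They show that EVaR lies between CVaR and TVaR, and they leave its fast computation open. Because EVaR is transcendental, the natural goal is to approximate it in linear time.

In this paper, we determine how far linear time extends among $\varphi$-divergence risk measures. First, we show that approximating EVaR within $\varepsilon$ takes $\Theta(n\log(1/\varepsilon))$ steps. Second, we show that uniform probabilities reduce the cost to $\Theta(n\log\log(1/\varepsilon))$. This bound has a tight extension to algorithms that can round real numbers to machine words. Third, we show that the cost per atom stays bounded as $\varepsilon\to0$ precisely when $\varphi$ is semialgebraic.

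To our knowledge, no lower bound superlinear in $n$ was known for approximating any fixed $\varphi$-divergence risk measure. Our bounds apply to algorithms that, like QuickVaR and QuickDivergence, may use randomness but never return a wrong answer. They allow arbitrary real constants and operations such as square roots. They do not allow a unit-cost exponential, and we show that they fail with one. Their content is that the work of approximating $n$ exponentials cannot be amortized to a constant per atom. Such amortization does occur elsewhere: a sum of $n$ logarithms needs only a product and one logarithm.

The standard algorithms for Kullback–Leibler balls use bisection, with $n$ exponentials in each iteration (Nilim and El Ghaoui, 2005; Ho et al., 2022). Sorting-based formulas exist for total variation and $\chi^2$ balls (De Bock, 2026). Hochbaum (1994) proves accuracy-dependent lower bounds for separable convex optimization, but there the summands are part of the input. Our method builds on the degree bound for exact computation (Strassen, 1973; Baur and Strassen, 1983; Ben-Or, 1983). Lower bounds for approximation are known for a single square root (Mansour et al., 1989) and, closest to our setting, for piecewise polynomial functions (Cucker and Grigoriev, 1999). Recent derivative-based bounds for softmax networks concern exact evaluation (Saha et al., 2026; Lin and Myrisiotis, 2026).

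Section 2 defines the risk measures and the model of computation. Section 3 proves the general lower bound. Section 4 applies it to EVaR, and Section 5 applies it to all $\varphi$-divergences. The appendices contain the matching algorithms.

## 2 Preliminaries

*Notation*: A random variable is given by outcomes $\boldsymbol x\in[0,1]^n$ and probabilities $\boldsymbol p\in\Delta_n$. Outcomes are rewards. We write $a{:}b$ for the integers from $a$ to $b$. A function is *semialgebraic* if its epigraph is a finite union of sets, each defined by finitely many polynomial equations and inequalities.

A *$\varphi$-divergence risk measure* is specified by $\beta\ge0$ and a closed convex $\varphi$ with $\varphi(1)=0$ and $\varphi(y)=\infty$ for $y<0$:
$$
\rho(\boldsymbol x,\boldsymbol p):=\inf\Big\{\sum_i p_iy_ix_i \;\Big|\; \sum_i p_iy_i=1,\ \sum_i p_i\varphi(y_i)\le\beta\Big\}.
$$
It is *nondegenerate* if $\beta>0$ and, for some $y_-<1<y_+$ in the domain of $\varphi$, the chord of $\varphi$ between $y_-$ and $y_+$ passes strictly above $(1,\beta)$. Otherwise the constraint only confines each $y_i$ to an interval. Then $\rho$ is a mixture of the mean and a CVaR, which QuickDivergence computes.

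We assume nondegeneracy throughout and take $y_\pm$ in the interior of the domain. Subtracting a multiple of $y-1$ from $\varphi$ does not change $\rho$, so we also assume $\varphi\ge0$. The conjugate $\varphi^*$ is then nondecreasing and $\varphi^*(0)=0$.

For $z\in\mathbb R$, $t>0$, and $x_i=z-ts_i$, the Fenchel–Young inequality gives
$$
\rho(\boldsymbol x,\boldsymbol p)\;\ge\; z-t\beta-t\sum_i p_i\varphi^*(s_i). \tag{1}
$$
Equality holds whenever there are $y_i\in\partial\varphi^*(s_i)$ with
$$
\sum_i p_i(y_i-1)=0,\qquad \sum_i p_i\varphi(y_i)=\beta. \tag{2}
$$
For fixed $\boldsymbol x$ and $\boldsymbol p$, the supremum of the right side of (1) over $z$ and $t$ equals $\rho$ (Ben-Tal et al., 2013). Because $\rho$ is convex in $\boldsymbol p$ and 1-Lipschitz in $\boldsymbol x$ for the maximum norm, it is continuous where $\boldsymbol p>0$.

*EVaR* at level $\alpha\in(0,1)$ is the case $\varphi(y)=y\log y-y+1$, $\varphi^*(s)=e^s-1$, and $\beta=\log(1/\alpha)$. It is nondegenerate, and it satisfies (Ahmadi-Javid, 2012)
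$$
\operatorname{EVaR}_\alpha=\sup_{t>0}\big(-t\log S(t)-t\beta\big),\qquad S(t):=\sum_i p_ie^{-x_i/t}. \tag{3}
$$
The function $-t\log S(t)$ is concave and nondecreasing, and it lies between the smallest and the largest outcome.

*Computation trees*: Fix a word length $w\ge1$ and a finite set $\mathcal G$ of semialgebraic functions $\mathbb R\to\mathbb R$, called *gates*. The set contains $v^2$ and $1/v$, with any value at $0$. Each inner node of a tree forms an affine combination $A$, with arbitrary real coefficients, of the inputs and the values computed so far. It then takes one of two kinds of *step*:

1. It computes $\gamma(A)$ for some $\gamma\in\mathcal G$.
2. It branches on the position of $A$ among at most $2^w-1$ thresholds, with one child for each threshold and each remaining open interval.

A leaf outputs an affine combination. Multiplication takes two squarings. For $w=1$ a branch is a comparison, and a larger $w$ permits rounding to $w$ bits. We take $w=1$ except in Sections 3 and 4.2.

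An *algorithm* is a random, possibly infinite, tree. Its *cost* is the expected number of steps on the worst input. It has *accuracy* $\varepsilon$ if every output of every tree is within $\varepsilon$ of the true value. We write $T(n,\varepsilon)$ for the infimum cost of computing $\rho$ with accuracy $\varepsilon$, and $T_{\rm u}(n,\varepsilon)$ for this cost when $\boldsymbol p$ is uniform. Linear operations are free, as is usual in algebraic complexity, so the lower bounds also hold for the total number of operations. Table 1 summarizes the results.

**Table 1.** Cost for $w=1$, small $\varepsilon$, and $n$ large in terms of $\varepsilon$.

| Risk measure | Cost | Reference |
|---|---|---|
| VaR, CVaR, TVaR | $O(n)$, exactly | Agrawal et al. (2026) |
| EVaR | $\Theta(n\log(1/\varepsilon))$ | Theorem 2 |
| EVaR, uniform $\boldsymbol p$ | $\Theta(n\log\log(1/\varepsilon))$ | Theorem 3 |
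| Semialgebraic $\varphi$ | $O(n)$, with suitable gates | Theorem 4 |
| Any other $\varphi$ | unbounded per atom as $\varepsilon\to0$ | Theorem 4 |

## 3 Bounding the Cost of Approximation

This section proves a lower bound for any function that is touched from below by a separable sum, as in (1). The gradient of a cheap function satisfies many polynomial relations. We show that the gradient of an accurate approximation cannot. The following definition expresses that one summand is far from satisfying such a relation. Two strings are *siblings* if they differ in the last letter and nowhere else.

**Definition 1.** Let $b\in\{1,2\}$, let $\mathcal B\subset\mathbb R^b$ be a bounded open box, and let $h\colon\mathcal B\to\mathbb R$. Let $D\ge2$ be an integer, $m:=D^{b+1}$, and $\delta>0$. A *$(D,\delta)$-frame* for $h$ has a point $a_\sigma\in\mathcal B$ for each string $\sigma\in(1{:}m)^w$. For each nonempty string $\pi$ of length at most $w$, it has a $C^1$ function $\chi_\pi\colon\mathbb R^b\to\mathbb R$ and a polynomial $\ell_\pi$ in $2b$ variables of degree at most $3D$. These satisfy:

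- **(F1)** $\chi_\pi\le h$ on $\mathcal B$, with equality at $a_\sigma$ whenever $\sigma$ begins with $\pi$.
- **(F2)** If $v\in\mathcal B$ and $h(v)-\chi_\pi(v)\le\delta$, then $|\ell_\pi|>m^{32}|\ell_{\pi'}|$ at the point $(v,\nabla\chi_\pi(v))$ for every sibling $\pi'$ of $\pi$.

When $w=1$, a frame is a list of $m$ points, minorants, and polynomials, and each polynomial dominates the others near its own point.

**Theorem 1.** *Let $k\ge20$ and $\mu>0$, and let $\mathcal C\subseteq\mathbb R^2$ be open. Suppose that continuous functions $F\colon\mathcal B^k\times\mathcal C\to\mathbb R$ and $h_0\colon\mathcal C\to\mathbb R$ satisfy*
$$
F(\boldsymbol u,\boldsymbol c)\;\ge\;\mu\sum_{i=1}^k h(u_i)+h_0(\boldsymbol c). \tag{4}
$$
*Suppose that $h$ has a $(D,\delta)$-frame and that, whenever $u_1,\dots,u_k$ are frame points, equality holds in (4) for some $\boldsymbol c\in\mathcal C$. Then computing $F$ with accuracy $\varepsilon\le\mu k\delta/120$ costs at least $k(C^{-1}\log D-1)$, where $C$ depends only on $\mathcal G$.*

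The proof needs a normal form and three lemmas. We may assume $\varepsilon>0$. In this section, constants in $O(\cdot)$ depend only on $\mathcal G$.

*Normal form.* Each gate $\gamma$ has finitely many exceptional points with the following property (Bochnak et al., 1998). On each remaining open interval, $\gamma$ is analytic, and some polynomial $P$ satisfies $P(v,\gamma(v))=0$ and $\partial_2P(v,\gamma(v))\ne0$ throughout. We call the restriction to such an interval a *regular gate*. Let $\kappa\ge2$ bound the degrees of these polynomials.

Before each gate, we compare its argument with the exceptional points, and we replace the gate by a constant when the argument is exceptional. At the root, we compare each $u_i$ with the faces of $\mathcal B$. A path of length $T$ becomes a path of length $O(T+k)$ with only regular gates.

Let $N:=bk+2$. The points of $\mathbb R^N$ that reach a given node form a semialgebraic set, whose boundary has measure zero. Almost every point lies on none of these boundaries, and we call such a point *generic*.

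*Setting of the lemmas.* Fix strings $\pi_1,\dots,\pi_k$ of length less than $w$, possibly empty. Write $\chi_{ij}$ and $\ell_{ij}$ for the frame objects of the string $\pi_i$ followed by the letter $j$. A point $(\boldsymbol u,\boldsymbol c)\in\mathcal B^k\times\mathcal C$ *represents* a word $\omega\in(1{:}m)^k$ if
$$
F(\boldsymbol u,\boldsymbol c)<\mu\sum_i\chi_{i\omega_i}(u_i)+h_0(\boldsymbol c)+\varepsilon. \tag{5}
$$
Fix a tree in normal form with accuracy $\varepsilon$ and a leaf of depth at most $L$. Let $\mathcal S$ be the set of words represented by generic points that reach this leaf.

An accurate value need not have an accurate gradient at any given input. The first lemma finds other inputs at which it does, by a minimization in the spirit of Ekeland (1974).

**Lemma 1.** *There is a function $R$, computed on an open set $\mathcal O\subseteq\mathcal B^k\times\mathbb R^2$ by at most $2L$ regular gates without branching, with the following property. Each $\omega\in\mathcal S$ has a point $\zeta^\omega=(\boldsymbol u,\boldsymbol c)\in\mathcal O$ such that*

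1. *$\nabla_{u_i}R(\zeta^\omega)=\mu\nabla\chi_{i\omega_i}(u_i)$ for all $i$, and*
2. *$h(u_i)-\chi_{i\omega_i}(u_i)\le\delta$ for all but at most $k/30$ indices $i$.*

*Proof.* Let $\mathcal O$ be the interior of the set of points that reach the leaf, and let $R_0$ be the output of the leaf. Choose a representative $\xi^\omega\in\mathcal O$ of each $\omega\in\mathcal S$. Write the strict inequalities asserted along the path as $B_j>0$. There are at most two for each branch. Define
$$
R:=R_0+\eta\sum_j 1/B_j,
$$
where $\eta>0$ is so small that $R\le R_0+\varepsilon$ at every $\xi^\omega$.

Fix $\omega$, and fix $\boldsymbol c$ to be the last two coordinates of $\xi^\omega$. We minimize
$$
\Phi(\boldsymbol u):=R(\boldsymbol u,\boldsymbol c)-\mu\sum_i\chi_{i\omega_i}(u_i)-h_0(\boldsymbol c)
$$
subject to $(\boldsymbol u,\boldsymbol c)\in\mathcal O$. By (5), the value at $\xi^\omega$ is at most $3\varepsilon$. Because $R_0\ge F-\varepsilon$, inequality (4) gives
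$$
\Phi(\boldsymbol u)\;\ge\;-\varepsilon+\mu\sum_i\big(h(u_i)-\chi_{i\omega_i}(u_i)\big)+\eta\sum_j1/B_j. \tag{6}
$$
By (F1) and (6), all $B_j$ stay bounded away from zero along a minimizing sequence. Since $\mathcal B$ is bounded, a subsequence converges to some $\zeta=(\boldsymbol u,\boldsymbol c)$.

We show that $\zeta\in\mathcal O$ by induction along the path. Suppose that all points of a ball around $\zeta$ reach a given node of the path. The values computed so far are analytic on this ball, and there are three cases.

(i) If the node is a gate, the whole ball reaches the next node.

(ii) If the path branches into an open interval, the relevant $B_j$ are positive at $\zeta$ by continuity. A smaller ball then follows the path.

(iii) If the path branches to a threshold, the tested analytic function equals the threshold on the intersection of the ball with $\mathcal O$. This intersection is open and nonempty, so equality holds on the whole ball.

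Thus the minimum is attained in the open set $\mathcal O$, and the first-order condition is claim 1. By (6), the nonnegative terms $h(u_i)-\chi_{i\omega_i}(u_i)$ sum to at most $4\varepsilon/\mu\le k\delta/30$. This gives claim 2. ∎

The second lemma is a form of the degree bound. It combines the reverse differentiation of Baur and Strassen (1983) with a dimension count in the spirit of Schönhage (1976).

**Lemma 2.** *Suppose that $R$ is computed on an open set $\mathcal O\subseteq\mathbb R^N$ by $J$ regular gates. On any finite subset of $\mathcal O$, the polynomials of degree at most $d$ in $(\zeta,\nabla R(\zeta))$ span a space of dimension at most $(\kappa+1)^{2J}\binom{d+N}{N}$.*

*Proof.* Let the gate values be $v_j=\gamma_j(A_j)$ for $j\in1{:}J$, and let $R=A_{J+1}$. Let $a_{lj}$ be the coefficient of $v_j$ in $A_l$. Put $\bar v_{J+1}:=1$ and $\bar v_j:=\gamma_j'(A_j)\sum_{l>j}a_{lj}\bar v_l$. By the chain rule, $\nabla R$ is an affine function of $\bar v_1,\dots,\bar v_J$. Moreover,
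$$
P_j(A_j,v_j)=0,\qquad \bar v_j\,\partial_2P_j(A_j,v_j)+\partial_1P_j(A_j,v_j)\sum_{l>j}a_{lj}\bar v_l=0.
$$
Order the unknowns as $\boldsymbol q=(v_1,\dots,v_J,\bar v_J,\dots,\bar v_1)$, and write the corresponding equations as $Q_j(\zeta,\boldsymbol q)=0$ for $j\in1{:}2J$. They have degree at most $\kappa$, and their Jacobian in $\boldsymbol q$ is triangular with a nonzero diagonal. It suffices to bound the rank of the matrix that evaluates all monomials in $(\zeta,\boldsymbol q)$ of degree at most $d$ at the given points.

Perturb the equations to $Q_j=\eta q_j^{\kappa+1}$. By the implicit function theorem, each given $\zeta$ has a solution $\boldsymbol q(\eta)$ that tends to the original one as $\eta\to0$. Rank is lower semicontinuous, so it suffices to bound the perturbed rank for small $\eta\neq0$.

At the perturbed points, $q_j^{\kappa+1}$ can be replaced by $Q_j/\eta$, which has lower degree. Hence the monomials of degree at most $d$ in which every $q_j$ has exponent at most $\kappa$ span all the others. There are at most $(\kappa+1)^{2J}\binom{d+N}{N}$ of them. ∎

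The third lemma shows that a shallow leaf serves few words.

**Lemma 3.** $|\mathcal S|\le2^{O(L+k)}m^{0.8k}$.

*Proof.* A Hamming ball of radius $k/10$ contains at most $2^km^{k/10}$ words. A greedy choice therefore gives $\mathcal S'\subseteq\mathcal S$ with pairwise distances above $k/10$ and $|\mathcal S|\le2^km^{k/10}|\mathcal S'|$.

Take $R$ and $\zeta^\omega$ from Lemma 1. For $\omega\in\mathcal S'$, let $V_i^\omega\in\mathbb R^m$ be the value of $(\ell_{i1},\dots,\ell_{im})$ at $(u_i,\mu^{-1}\nabla_{u_i}R(\zeta^\omega))$. Adding a small constant to each $\ell_{i1}$ makes all these vectors nonzero and preserves the finitely many strict inequalities from (F2) that we use. Define
$$
V^\omega:=V_1^\omega\otimes\dots\otimes V_k^\omega .
$$

Consider distinct $\omega,\omega'\in\mathcal S'$. There are more than $k/10-2k/30=k/30$ indices $i$ at which $\omega_i\neq\omega_i'$ and both words satisfy the inequality in claim 2 of Lemma 1. At such an index, normalize $V_i^\omega$ and $V_i^{\omega'}$ to unit length. By (F2), each of the $m$ terms of their inner product has a factor of absolute value below $m^{-32}$. The inner product is thus at most $m^{-31}$ in absolute value.

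It follows that the normalized $V^\omega$ have pairwise inner products of absolute value at most $m^{-31k/30}<m^{-k}$. Their Gram matrix is strictly diagonally dominant, so they are linearly independent.

Each coordinate of $V^\omega$ is a polynomial of degree at most $3Dk$, independent of $\omega$, evaluated at $(\zeta^\omega,\nabla R(\zeta^\omega))$. Lemma 2 gives
$$
|\mathcal S'|\le(\kappa+1)^{4L}\binom{3Dk+N}{N}\le(\kappa+1)^{4L}(4eD)^N .
$$
Finally, $D^N=m^{(bk+2)/(b+1)}\le m^{0.7k}$ because $b\le2$ and $k\ge20$. ∎

*Proof of Theorem 1.* There are $m^{wk}$ choices of strings $\sigma_1,\dots,\sigma_k$ of length $w$. Each choice gives a point with $u_i=a_{\sigma_i}$ at which (4) is an equality. By (F1), for each $r\in1{:}w$ this point represents the word formed by the $r$-th letters, when $\pi_i$ is taken to be the first $r-1$ letters of $\sigma_i$. By continuity, so does every point of a small ball around it. Draw one point uniformly from each ball.

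Suppose that an algorithm has cost $T$, and put it in normal form. By Fubini's theorem, we can fix a tree and a draw such that all drawn points are generic and their average depth is at most $L/2$, where $L=O(T+k)$. At least half of the points reach leaves of depth at most $L$. There are at most $2^{(w+1)L}\le2^{2wL}$ such leaves. One leaf therefore receives at least $(m^k2^{-2L-1})^w$ choices.

Read each of these choices as a sequence of $w$ words. Some initial segment, possibly empty, must be followed by at least $m^k2^{-2L-1}$ different words. Apply Lemma 3 with the strings $\pi_i$ given by this segment. We obtain $m^{0.2k}\le2^{O(T+k)}$, which proves the theorem. ∎

## 4 Approximating EVaR

We now construct two frames for the exponential function. In the theorems of this section, constants depend only on $\alpha$ and $\mathcal G$. We do not optimize them.

### 4.1 General Distributions

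**Theorem 2.** *For $\operatorname{EVaR}_\alpha$, all sufficiently small $\varepsilon$, and all $n\ge23$,*
$$
T(n,\varepsilon)=\Omega\big(n\log(1/\varepsilon)\big).
$$
*The bound is tight when $n\ge1/\varepsilon$. In particular, $T(n,1/n)=\Theta(n\log n)$.*

The next lemma turns a frame into hard inputs for any nondegenerate $\varphi$-divergence risk measure. Three extra atoms keep the optimal $z$ and $t$ in (1) fixed.

**Lemma 4.** *There is $c_0>0$, depending only on $\varphi$ and $\beta$, with the following property. Let $\mathcal I$ be a bounded open interval in the domain of $\varphi^*$. Suppose that*
$$
h(s,r):=-r\varphi^*(s)
$$
*has a $(D,\delta)$-frame on $\mathcal I\times(0,1)$ with points $(s_j,r_j)$. Let $y_j\in\partial\varphi^*(s_j)$, and let $H\ge1$ bound $|s|$ on $\mathcal I$ as well as all $r_jy_j$ and $r_j\varphi(y_j)$. Then, with $C$ as in Theorem 1,*
$$
T(n,\varepsilon)\ge(n-3)(C^{-1}\log D-1)\qquad\text{for all } n\ge23,\ \varepsilon\le c_0\delta/H^2 .
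$$

*Proof.* By nondegeneracy, the linear system
$$
c_1\big(y_--1,\varphi(y_-)\big)+c_2\big(y_+-1,\varphi(y_+)\big)=(0,\beta)
$$
has a unique solution, which satisfies $c_1,c_2>0$ and $c_1+c_2<1$. Choose $\theta>0$ so small that the solution stays in
$$
\mathcal C:=\{\boldsymbol c>0\mid c_1+c_2<1-\theta\}
$$
when each coordinate of the right side moves by at most $\theta$. Choose $s_\pm\in\partial\varphi(y_\pm)$. Set $k:=n-3$, $z:=1/2$, and $t:=1/(2(H+|s_-|+|s_+|))$.

For $i\in1{:}k$ and $u_i=(s,r)$, atom $i$ has outcome $z-ts$ and probability $\theta r/(Hk)$. The last three atoms have outcomes $z-ts_-$, $z-ts_+$, and $z$. Their probabilities are $c_1$, $c_2$, and the remaining mass. This is an affine map from $(\boldsymbol u,\boldsymbol c)$ to valid inputs with $\boldsymbol p>0$. Let $F$ be its composition with $\rho$. An algorithm for $\rho$ computes $F$ at the same cost.

Because $\varphi^*(0)=0$, inequality (1) takes the form (4) with $\mu=t\theta/(Hk)$. Suppose that all $u_i$ are frame points. Give the first $k$ atoms the corresponding values $y_j$, and give the last three the values $y_-$, $y_+$, and $1$. The first $k$ atoms contribute at most $\theta$ in absolute value to each sum in (2). Hence some $\boldsymbol c\in\mathcal C$ satisfies (2), and (4) is an equality there. Theorem 1 applies, and $\mu k=\Omega(H^{-2})$. ∎

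*Proof of Theorem 2.* Appendix A proves the upper bound. For the lower bound, we construct a $(D,D^{-200})$-frame for $h(s,r)=r-re^s$ on $(0,5D^3)\times(0,1)$ for every large $D$.

Let $\tau_l=\cos\vartheta_l$, with $\vartheta_l=(2l-1)\pi/(2D)$ and $l\in1{:}D$, be the Chebyshev nodes. They are at distance at least $D^{-2}$ from $\pm1$. Their Lagrange polynomials satisfy
$$
L_l(\cos\vartheta)=\frac1D\Big(1+2\sum_{i=1}^{D-1}\cos(i\vartheta_l)\cos(i\vartheta)\Big).
$$
The standard bounds on Chebyshev polynomials give $|L_l|\le2$ and $|L_l'|\le2D^2$ on $[-1,1]$, and $|L_l|\le2(8D)^D$ on $[-4D,4D]$.

Index the $m=D^3$ letters by $j=(j_1,j_2,j_3)\in(1{:}D)^3$, and let $W:=D^2$. Define
$$
s_j:=W(4j_1+\tau_{j_2}),\qquad v_j:=2+\tau_{j_3},\qquad r_j:=v_je^{-s_j}.
$$
With $M_i(r):=e^{-2Wi^2}r^{D-i}$, define
$$
\begin{aligned}
\chi_j(s,r)&:=h(s,r)-(s-s_j)^2-(re^s-v_j)^2,\\
\ell_j(s,r,g_1,g_2)&:=M_{j_1}(r)\,L_{j_2}(s/W-4j_1)\,L_{j_3}(-g_1-2).
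\end{aligned}
$$
Condition (F1) and the degree bound are immediate.

To check (F2), suppose that $h-\chi_j\le D^{-200}$ at $(s,r)$. Put $v:=re^s$ and $g_1:=\partial_s\chi_j(s,r)$. Then $|s-s_j|$ and $|v-v_j|$ are at most $D^{-100}$, and $v\in[1,3]$. The quantity
$$
-g_1=v+2(s-s_j)+2v(v-v_j)
$$
is within $9D^{-100}$ of $v_j$. Thus $s/W-4j_1$ and $-g_1-2$ lie in $[-1,1]$, within $9D^{-100}$ of $\tau_{j_2}$ and $\tau_{j_3}$ respectively. At these two arguments, each Lagrange polynomial is within $18D^{-98}$ of its value at the node. In particular, $|\ell_j|\ge M_{j_1}(r)/2$. Consider a letter $l\neq j$.

(i) If $l_1=j_1$, one Lagrange factor of $\ell_l$ is at most $18D^{-98}$ in absolute value. Hence $|\ell_l|\le36D^{-98}M_{j_1}(r)$.

(ii) If $l_1\neq j_1$, we use $|\log r+4Wj_1|\le W+2$ to get
$$
\log\frac{M_{j_1}(r)}{M_{l_1}(r)}=2W(l_1-j_1)^2+(l_1-j_1)(\log r+4Wj_1)\ge W-2 .
$$
Because $|s/W-4l_1|\le4D$, this gives $|\ell_l|\le4(8D)^De^{2-D^2}M_{j_1}(r)$.

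Since $m^{32}=D^{96}$, condition (F2) holds in both cases for large $D$.

Finally, $y_j=e^{s_j}$ satisfies $r_jy_j\le3$ and $r_j\varphi(y_j)\le v_js_j\le15D^3$. Apply Lemma 4 with $H=15D^3$ and $D=\lfloor\varepsilon^{-1/207}\rfloor$. ∎

### 4.2 Uniform Distributions

The inputs above contain very rare atoms, with probabilities of order $\exp(-\varepsilon^{-\Theta(1)})$. The next theorem shows that EVaR is cheaper for empirical distributions, but still superlinear. It also accounts for rounding.

**Theorem 3.** *Let $w\ge1$ and $\lambda:=\log_2(1/\varepsilon)/w$. For $\operatorname{EVaR}_\alpha$ and all sufficiently large $n$ and $\lambda$,*
$$
T_{\rm u}(n,\varepsilon)=\Omega(n\log\lambda).
$$
*The bound is tight when $n\ge4^w\log^2(1/\varepsilon)$.*

For $w=1$, the cost is $\Theta(n\log\log(1/\varepsilon))$. For $w=\Theta(\log n)$, linear cost is possible exactly when $\varepsilon\ge n^{-O(1)}$. The upper bound in this last statement uses at most $\frac14\log_2n$ bits of each word.

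*Proof.* Appendix A proves the upper bound. For the lower bound, we construct a frame for $h(v)=-e^v$ on $\mathcal B=(-1,1)$ and then embed it in uniform inputs. Here $m=D^2$.

*Interpolation.* The $m$ functions $X^ae^{a'X}$ with $a,a'\in0{:}(D-1)$ form a basis of solutions of a linear differential equation of order $m$ with constant coefficients. The matrix of their derivatives of orders $0{:}(m-1)$ at zero is therefore nonsingular. Its entries are integers of size at most $m^m$. By Cramer's rule, its inverse has entries of size $e^{O(m^3)}$.

Consequently, for each $i\in0{:}(m-1)$ there is a polynomial $E_i(X,Y)$ such that $E_i(X,e^X)-X^i$ vanishes to order $m$ at zero. It has degree less than $D$ in each variable and coefficients of size $e^{O(m^3)}$. By Taylor's theorem, whenever $|X|\le1$ and $|Y-e^X|\le1$,
$$
|E_i(X,Y)-X^i|\le e^{O(m^3)}\big(|X|^m+|Y-e^X|\big). \tag{7}
$$
Let $\Lambda_j(\tau)=\sum_{i<m}c_{ji}\tau^i$ be the Lagrange polynomials of the nodes $1{:}m$. Their coefficients also have size $e^{O(m^3)}$. All these implied constants are absolute.

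*The frame.* Let $\eta:=e^{-Km^3}$ for a large absolute constant $K$. Set
$$
\delta:=\eta^{2wm},\qquad a_\sigma:=\sum_{i=1}^w\sigma_i\eta^i\in(0,\log2).
$$
Consider a string $\pi$ of length $r$ with last letter $j$, and put $a:=\sum_{i<r}\pi_i\eta^i$. The interval $\mathcal I_\pi:=a+\eta^r[j,j+2m\eta]$ contains $a_\sigma$ whenever $\sigma$ begins with $\pi$. Define
$$
\chi_\pi(v):=-e^v-\operatorname{dist}(v,\mathcal I_\pi)^2,\qquad
\ell_\pi(v,g):=\sum_{i<m}c_{ji}\,\eta^{-ri}E_i(v-a,-ge^{-a}).
$$
Condition (F1) and the degree bound hold by construction.

Suppose that $h(v)-\chi_\pi(v)\le\delta$. Put $g:=\chi_\pi'(v)$ and $\tau:=(v-a)/\eta^r$. Then $|\tau-j|\le3m\eta$ and $|{-g}e^{-a}-e^{v-a}|\le2\eta^{wm}$. Let $\pi'$ be $\pi$ or one of its siblings, with last letter $l$. By (7),
$$
|\ell_{\pi'}(v,g)-\Lambda_l(\tau)|\le e^{O(m^3)}\eta^{-r(m-1)}\big((m+1)^m\eta^{rm}+2\eta^{wm}\big)\le e^{O(m^3)}\eta .
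$$
Also $|\Lambda_l(\tau)-\Lambda_l(j)|\le e^{O(m^3)}\eta$. For large $K$, it follows that $\ell_\pi(v,g)$ is within $m^{-33}$ of $1$, and the polynomial of each sibling is within $m^{-33}$ of $0$. This proves (F2).

*The embedding.* Fix $\theta\in(0,1/8]$ such that $2\theta<\beta<\frac12\log\frac1{2\theta}-1$. Let $k:=\lfloor\theta n\rfloor\ge20$ and $f:=k/n\in[\theta/2,\theta]$. Set $M:=1+\log(1/\theta)$, $\mathcal C:=(-M,M)^2$, $z:=1/2$, and $t:=1/(2M)$.

Take $x_i=z-ts_i$, where $\boldsymbol s$ lists $u_1,\dots,u_k$, then $k$ copies of $c_1$, and then $n-2k$ copies of $c_2$. This map is affine, and (1) takes the form (4) with $\mu=t/n$.

Suppose that the $u_i$ are frame points, so that $y_i=e^{u_i}\in[1,2]$. Let $\bar y$ be their average. For $e^{c_1}\in[1,1/(2f)]$, the first equation in (2) holds when
$$
e^{c_2}=\frac{1-f\bar y-fe^{c_1}}{1-2f}\in[1/4,1].
$$
All these $\boldsymbol c$ lie in $\mathcal C$. The second sum in (2) then equals $\frac1n\sum_iy_i\log y_i$. At $e^{c_1}=1$ it is at most $2f\log2<\beta$. At $e^{c_1}=1/(2f)$ it is at least $\frac12\log\frac1{2f}-1>\beta$. Some intermediate $\boldsymbol c$ therefore satisfies (2).

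Finally, $\log(1/\delta)=2KwD^8$, so the choice $D:=\lfloor(\lambda/(6K))^{1/8}\rfloor$ gives $\delta\ge\sqrt\varepsilon$. Since $\mu k\ge t\theta/2$ and $\varepsilon\le2^{-\lambda}$, we have $\varepsilon\le\mu k\delta/120$ for large $\lambda$. Theorem 1 gives the bound. ∎

## 5 Approximating $\varphi$-divergence Risk Measures in Linear Time

The obstruction for EVaR is present for every divergence that is not semialgebraic, and for no other. We make no smoothness assumption on $\varphi$.

**Theorem 4.** *Consider a nondegenerate $\varphi$-divergence risk measure.*

1. *If $\varphi$ is semialgebraic, then there are a gate set $\mathcal G$, a constant $C$, and a function $K$ such that $T(n,\varepsilon)\le Cn+K(\varepsilon)\log n$ for all $n\ge2$ and $\varepsilon>0$.*
2. *Otherwise, for every gate set $\mathcal G$ and every $M$, there is $\varepsilon>0$ such that $T(n,\varepsilon)\ge Mn$ for all $n\ge23$.*

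*Thus, for some gate set, an error tending to zero is attainable at cost $O(n)$ if and only if $\varphi$ is semialgebraic.*

The first case includes the total variation, $\chi^2$, and Hellinger divergences. The second includes the Kullback–Leibler divergence, its reverse, and the power divergences with irrational exponents. The algorithm comes from the following proposition, which Appendix B proves.

**Proposition 1.** *For any nondegenerate $\varphi$-divergence risk measure, accuracy $\varepsilon$ is attainable at cost $Cn+K(\varepsilon)\log n$ if $\varphi^*$ and its right derivative can be evaluated in one step. The constant $C$ does not depend on $\varepsilon$.*

*Proof of Theorem 4.* By the Tarski–Seidenberg theorem and $\varphi=\varphi^{**}$, the function $\varphi$ is semialgebraic exactly when $\varphi^*$ is. In that case the right derivative of $\varphi^*$ is semialgebraic too. Extending both by zero outside the interior $\mathcal J$ of the domain of $\varphi^*$ gives two gates, and part 1 follows from Proposition 1.

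For part 2, we first note that no nonzero polynomial $P$ satisfies $P(s,\varphi^*(s))=0$ on $\mathcal J$. Indeed, after finitely many points are removed, the real roots of $P(s,\cdot)$ form finitely many disjoint continuous semialgebraic graphs over each remaining interval. The continuous function $\varphi^*$ would follow one graph on each interval, and so it would be semialgebraic.

Fix $D$. The $m=D^3$ monomials in $(s,r,\varphi^*(s))$ with all exponents below $D$ are therefore linearly independent on $\mathcal J\times(0,1)$. A convex function has a second-order Taylor expansion almost everywhere. By continuity, the monomials remain independent when $s$ is restricted to the points where $\varphi^*$ has such an expansion.

Choose $m$ such points $(s_j,r_j)$ with a nonsingular evaluation matrix. There are then polynomials $\Lambda_j$ of degree at most $3D$ with
$$
\Lambda_j\big(s_l,r_l,\varphi^*(s_l)\big)=1_{j=l}.
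$$
Let $\mathcal I$ be a bounded open interval that contains every $s_j$ and has its closure in $\mathcal J$. The Taylor expansion at $s_j$ and compactness give a quadratic $Q_j\ge\varphi^*$ on $\mathcal I$ with equality at $s_j$. Define
$$
\chi_j(s,r):=-rQ_j(s)-(s-s_j)^2-(r-r_j)^2,\qquad \ell_j(s,r,g_1,g_2):=\Lambda_j(s,r,-g_2).
$$
Condition (F1) holds for $h(s,r)=-r\varphi^*(s)$. If $h-\chi_j\le\delta$ at $(s,r)$, then this point is within $\sqrt\delta$ of $(s_j,r_j)$. Moreover, $-\partial_r\chi_j(s_j,r_j)=\varphi^*(s_j)$. By continuity, (F2) holds for some $\delta>0$.

This frame does not depend on $n$. Lemma 4 with a sufficiently large $D$ proves part 2. ∎

**Remark 1.** Part 2 can fail when $\boldsymbol p$ is uniform, so Theorem 3 does not follow from transcendence alone. For the reverse Kullback–Leibler divergence, $\varphi^*(s)=-\log(1-s)$ has a rational derivative, and $\sum_i\varphi^*(s_i)=-\log\prod_i(1-s_i)$. Each pass over the atoms in Appendix B then needs $O(n)$ arithmetic steps and a constant number of approximate logarithms.

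**Remark 2.** Two restrictions of the model are necessary. By Proposition 1, a unit-cost exponential makes EVaR linear for each fixed $\varepsilon$, with a leading constant independent of $\varepsilon$. An algorithm that may fail with constant probability can estimate EVaR from a sample whose size depends only on $\alpha$ and $\varepsilon$.

## 6 Conclusion

Among nondegenerate $\varphi$-divergence risk measures, algebraic algorithms achieve a vanishing error in linear time exactly for the semialgebraic divergences. EVaR is outside this class, even though its value lies between two risk measures that are computable in linear time. Its cost is $\Theta(n\log(1/\varepsilon))$ in general and $\Theta(n\log\log(1/\varepsilon))$ for uniform distributions. It remains open whether the lower bounds hold for bounded-error algorithms when $\varepsilon$ is far below $n^{-1/2}$. We also do not know whether the upper bound in Theorem 3 holds when additions are counted.

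## A Supplemental Results for Section 4

Both algorithms use (3). For fixed $t$ and $z$, the test $-t\log S(t)\ge z$ compares $S(t)$ with the constant $e^{-z/t}$. Once $S(t)$ is available as an affine combination, binary search finds $-t\log S(t)$ within $\varepsilon$ in $O(\log(1/\varepsilon))$ steps.

*Proof of the upper bound in Theorem 2.* Round every outcome down to a multiple of $\varepsilon/3$ by binary search. This takes $O(n\log(1/\varepsilon))$ steps and changes EVaR by at most $\varepsilon/3$. For each fixed $t$, the sum $S(t)$ is now a linear form in $\boldsymbol p$.

Values $t>1/\beta$ make the objective in (3) negative and can be ignored. Rounding $t$ up to a multiple of $\varepsilon/(3\beta)$ lowers the objective by at most $\varepsilon/3$. Evaluate the objective within $\varepsilon/3$ at the resulting $O(1/\varepsilon)$ values and return the largest. The total cost is $O((n+1/\varepsilon)\log(1/\varepsilon))$. ∎

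*Proof of the upper bound in Theorem 3.* We expand the exponential on geometric intervals, an idea from the fast Laplace transform (Rokhlin, 1988). We also use the fact that the first $d$ power sums of at most $d$ numbers can be computed with $O(d\log d)$ multiplications and divisions when linear operations are free (Strassen, 1973; Bürgisser et al., 1997).

Let $\eta:=\varepsilon^2$, $\theta:=2^{-w}$, and $d:=\lceil4\lambda\rceil$, so that $\theta^d\le\eta^2$. The algorithm first processes the atoms as follows.

1. Find the $\lceil\eta n\rceil$-th smallest outcome by linear-time selection and subtract it from all outcomes. It is added back at the end.
2. Round the $\lceil\eta n\rceil$ smallest outcomes down to multiples of $\eta$. This takes $O((\eta n+1)\log(1/\varepsilon))=O(n)$ steps.
3. Replace each remaining outcome in $[0,\theta^d]$ by $0$. Place each of the others in an interval $(\theta^{j+1},\theta^j]$ with $j<d$, using $O(\log d)$ comparisons. Two roundings then place it in a cell $[a,a+\theta^{j+2}]$ with $a\ge\theta^{j+1}$. There are at most $d4^w$ cells.
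4. In each cell, compute $\sum_i(x_i-a)^r$ for all $r<d$, working in groups of at most $d$ atoms. There are at most $n/d+d4^w$ groups.

These steps cost $O((n+d^24^w)\log d)=O(n\log\lambda)$. The changes to the outcomes in steps 2 and 3 move EVaR by at most $\eta$.

On a cell, the Taylor polynomial of $e^{-x/t}$ at $a$ of degree $d-1$ has error at most
$$
e^{-a/t}\frac{(\theta a/t)^d}{d!}\le\theta^d\le\eta^2
$$
for every $t>0$. The atoms from step 2 have nonpositive outcomes, so $S(t)\ge\eta$. For each fixed $t$, an affine combination of the power sums therefore gives $S(t)$ with relative error at most $\eta$.

All outcomes lie in $[-2,1]$, so it suffices to consider $t\in(0,3/\beta]$. On this interval, the concave objective in (3) can be evaluated with error $O(\eta)$ in $O(\log(1/\varepsilon))$ steps.

Run $O(\log(1/\varepsilon))$ rounds of ternary search, until the interval has length at most $\eta$. By concavity, each round lowers the supremum over the retained interval by $O(\eta)$. Because $-t\log S(t)$ is nondecreasing, the value at the final right endpoint is within $\beta\eta$ of the supremum over the final interval. The total error is $O(\eta\log(1/\varepsilon))\le\varepsilon$, and the search costs $O(\log^2(1/\varepsilon))=O(n)$. ∎

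## B Supplemental Results for Section 5

*Proof of Proposition 1.* The algorithm guesses a certificate of constant size from a sample and checks it on all atoms, in the spirit of Clarkson (1995). We attain accuracy $4\varepsilon$ for $\varepsilon<1$, which suffices.

Discard atoms of probability zero and shift the outcomes so that the smallest is $0$. Then $\rho\in[0,1]$ is the supremum over $t>0$ and $z$ of the concave function
$$
\Gamma(z,t):=\sum_ip_i\Gamma_{x_i}(z,t),\qquad \Gamma_x(z,t):=z-t\beta-t\varphi^*\big((z-x)/t\big).
$$

*A compact domain.* Let $s_\infty\in[0,\infty]$ be the supremum of the domain of $\varphi^*$. The Fenchel–Young inequality gives
$$
\Gamma(z,t)\le(1-y)z+y+t(\varphi(y)-\beta)\qquad\text{for } y\in\{1,y_-,y_+\}.
$$
Hence $\{\Gamma\ge-1\}$ lies in a compact convex polygon $\mathcal K_0\subset\{t\ge0\}$ that does not depend on the input. If $s_\infty$ is finite, the atom at $0$ lets us also require $z\le s_\infty t$ on $\mathcal K_0$.

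Put $\eta:=\varepsilon/(2+\beta)$ and $\mathcal K:=(1-\eta)\mathcal K_0+\eta\,(-1,1)$. Since $\Gamma(-1,1)\ge-1-\beta$, concavity gives $\max_{\mathcal K}\Gamma\ge\rho-\varepsilon$.

For $(z,t)\in\mathcal K$ and $x\in[0,1]$, the argument $s=(z-x)/t$ stays in a compact subset of $(-\infty,s_\infty)$. If $y$ is the right derivative of $\varphi^*$ at $s$, then $(1-y,\ sy-\varphi^*(s)-\beta)$ is a supergradient of $\Gamma_x$. The values of $\Gamma_x$ and the norms of these supergradients are thus bounded by some $B$ that depends only on $\varepsilon$, $\varphi$, and $\beta$.

*A certificate.* Let $\mathcal N\subset\mathcal K$ be a finite $(\varepsilon/B)$-net. For $\nu\in\mathcal N$, let $U_\nu\ge\Gamma$ be the supporting affine function at $\nu$ given by these supergradients. Define the *gap* of a quadruple in $\mathcal N^4$ as
$$
\max_{\mathcal K}\,\min\{U_{\nu_1},U_{\nu_2},U_{\nu_3}\}-\Gamma(\nu_0).
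$$
The convex sets $\mathcal K\cap\{U_\nu>\max_{\mathcal N}\Gamma+\varepsilon\}$ have no common point, because each point of $\mathcal K$ is excluded by its nearest net point. By Helly's theorem, three of them have no common point. Some quadruple therefore has gap at most $\varepsilon$.

*The algorithm.* Sample atoms from $\boldsymbol p$ by binary search on its prefix sums, using $O(\log n)$ comparisons for each. Use the sample to estimate all values and supergradients on $\mathcal N$. By Hoeffding's inequality, a sample of size independent of $n$ estimates every gap within $\varepsilon$ with probability at least $1/2$.

Take the quadruple with the smallest estimated gap and compute its true gap. This requires $O(n)$ steps and a linear program of constant size. If the gap is at most $3\varepsilon$, then $\Gamma(\nu_0)\in[\rho-4\varepsilon,\rho]$, and we return it after undoing the shift. Otherwise we repeat with a new sample. Each round succeeds with probability at least $1/2$, which gives the stated expected cost. ∎
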